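# A Lower Bound for Ensemble Sampling with Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble sampling is intended for models, such as neural networks, whose posterior distribution cannot be computed. Qin, Wen, Lu and Van Roy bounded its Bayesian regret in linear-Gaussian bandits and pointed to very wide networks as a natural extension. We show that their bound does not extend. For infinitely wide ReLU networks of any depth, we construct a bandit with $K$ fixed actions on which ensemble sampling incurs regret $T/\mathrm{polylog}(K)$, even with $\exp(K/\mathrm{polylog}(K))$ models, each initialized as an exact sample from the true prior. A general upper bound shows that the exponent is tight up to logarithmic factors. If the hidden layers are frozen, polynomially many models suffice on the same bandit.

## 1 Introduction

Ensemble sampling (ES) imitates Thompson sampling (TS) with $M$ models [Lu and Van Roy, 2017]. Each model starts from a prior sample and is fitted to its own perturbed copy of the data. At every timestep, a model chosen at random selects the action. For a linear-Gaussian bandit with $K$ actions, Qin et al. [2022] proved that the Bayesian regret of ES is at most a standard bound for TS plus $\tilde O(T\sqrt{K/M})$.

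Exact TS is tractable in that setting, so much of the interest of the bound lies in what it predicts elsewhere. Qin et al. observe that it covers Gaussian process bandits with finitely many actions, and that training a very wide network resembles Gaussian process inference. They leave the extension to such networks open.

There is good reason to expect this extension. A wide network is initialized as a Gaussian process, and training performs kernel regression. The regression kernel differs from the covariance at initialization, but the difference looks harmless. For any fixed sequence of actions, the deviation of a model from the mean prediction has exactly the distribution of the prediction error. The ensemble is also at least as dispersed as the posterior [He et al., 2020].

We prove that under adaptive sampling this difference changes the required ensemble size from polynomial to exponential (Theorem 1). The result holds at every depth, whenever the output layer and at least one hidden layer are trained. No fixed choice of layerwise regularization avoids it, and neither does inflating the initialization by a constant. We complement it with an upper bound for any regression kernel that dominates the prior covariance (Theorem 2).

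Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the lower bound, and Section 5 proves the upper bound. Section 6 constructs the hard instance, Section 7 analyzes ES on it, and Section 8 concludes. Three supporting lemmas are proved in the appendices.

## 2 Related work

Since Qin et al. [2022], frequentist analyses have shown that small ensembles suffice in linear bandits when the perturbations are inflated [Janz et al., 2024; Lee and Oh, 2024; Hwang and Oh, 2026]. Janz et al. [2026] obtain regret $\tilde O(d^{3/2}\sqrt T)$ in dimension $d$ with $O(d\log T)$ models. They also show that $d/2$ models can lead to linear regret, which is the strongest lower bound on ensemble size that we know of. Sun et al. [2025] analyze a neural variant with $O(K\log T)$ models. Their algorithm first executes every action, and its perturbations grow with the effective dimension and the norm of the reward function. Our result concerns ES without these modifications.

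The infinite-width description of training is due to Jacot et al. [2018] and Lee et al. [2019]. Lee et al. note that a trained ensemble does not sample from a posterior when hidden layers are trained. He et al. [2020] change the initialization so that it does. These works treat fixed data sets and do not address regret.

The closest lower bounds are those of Hamidi and Bayati [2020], who show that linear TS with a wrong prior or noise variance can incur linear regret for an exponentially long time. We borrow their idea of adding many small selection biases along one direction; see also Nie et al. [2018] on such biases. Their first example creates the biases through a prescribed sequence of changing action sets. Their second has fixed actions, but a true prior far from the assumed one. In our setting the actions are fixed, the prior samples and noise variance are correct, and the architecture dictates both kernels. ES must therefore collect the misleading data by its own choices, and then stop before correcting the error.

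## 3 Preliminaries

### 3.1 Gaussian process bandit

Let $\mathcal A$ be a set of $K$ actions. The mean reward of action $a$ is $\theta(a)=\mu_0(a)+f(a)$, where $\mu_0$ is known and $f\sim N(0,\Sigma_0)$. At timestep $t=0,1,\dots$, the agent executes $A_t$ and observes $\theta(A_t)$ plus independent $N(0,\sigma^2)$ noise. With $A_*$ an optimal action,
$$\mathrm{Regret}(T)=\sum_{t=0}^{T-1}\mathbb E[\theta(A_*)-\theta(A_t)].$$

### 3.2 Ensemble sampling

The algorithm uses a positive semidefinite matrix $\Gamma$ and an initialization scale $\beta\ge1$. It draws $g_1,\dots,g_M$ independently from $N(0,\beta^2\Sigma_0)$. Each model sees every reward with its own independent $N(0,\sigma^2)$ perturbation.

Let $S=S_t$ be the set of actions executed before timestep $t$, and let $k_{t,a}$ count the executions of $a$. Let $\bar R_{t,m}(a)$ be the average perturbed reward of $a$ seen by model $m$, minus $\mu_0(a)$. The fitted model is
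$$f_{t,m}=g_m+\Gamma_{\cdot S}\big(\Gamma_{SS}+\sigma^2\,\mathrm{diag}(1/k_{t,a})_{a\in S}\big)^{-1}(\bar R_{t,m}-g_m)_S.\tag{1}$$
ES draws $m_t$ uniformly from $\{1,\dots,M\}$ and executes an action that maximizes $\mu_0+f_{t,m_t}$. For $\Gamma=\Sigma_0$ and $\beta=1$, this is the algorithm of Qin et al. [2022].

### 3.3 Wide ReLU networks

Each action has an input $x_a$ with $\|x_a\|\le1$. Consider a fully connected ReLU network with $L\ge1$ hidden layers and no bias terms. Define
$$\phi(y)=\frac{\sqrt{1-y^2}+y(\pi-\arccos y)}{\pi},\qquad \kappa_0(y)=y,\qquad \kappa_{i+1}=\phi\circ\kappa_i,\qquad \psi_i=\kappa_i\cdot(\kappa_{L-i}'\circ\kappa_i).$$
Let $y_{aa'}$ be the cosine of the angle between $x_a$ and $x_{a'}$. The covariance at initialization and the neural tangent kernel are
$$\Sigma_0(a,a')=\|x_a\|\|x_{a'}\|\,\kappa_L(y_{aa'}),\qquad \Gamma(a,a')=\|x_a\|\|x_{a'}\|\sum_{i=0}^L\gamma_i\psi_i(y_{aa'}).\tag{2}$$

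Equations (1) and (2) are the standard infinite-width description of gradient descent run to convergence [Jacot et al., 2018; Lee et al., 2019; He et al., 2020], and we take them as the definition of the algorithm. The training loss is the sum of squared errors divided by $\sigma^2$, plus $1/\gamma_i$ times the squared displacement of layer $i$ from initialization. Layer $L$ is the output layer, and $\gamma_i=0$ means that layer $i$ is frozen. The usual choice is $\gamma_0=\dots=\gamma_L=1$.

The true function $f$ has the covariance $\Sigma_0$ in (2). Thus, when $\beta=1$, the initial networks are exact prior samples.

## 4 A regret lower bound for ensemble sampling

**Theorem 1.** *Fix $L\ge1$, $\beta\ge1$ and $\gamma_0,\dots,\gamma_L\ge0$, with $\gamma_L>0$ and $\gamma_i>0$ for some $i<L$. There are constants $c,C>0$ such that, for every sufficiently large $K$, there are $K$ inputs in the unit ball of $\mathbb R^K$ and prior means $|\mu_0(a)|\le C\sqrt{\log K}$ with the following property. If*
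$$0<\sigma\le K^{-3},\qquad M\ge K^{12},\qquad T\ge K^2,\qquad \min\{M,T\}\le\exp(K/\log^{18}K),$$
*then ensemble sampling satisfies*
$$\mathrm{Regret}(T)\ge\frac{c\,K^{1-\beta^2}}{(\log K)^{25+5\beta^2}}\;T.$$
*In particular, with exact prior samples, $\mathrm{Regret}(T)\ge cT/\log^{30}K$.*

Every algorithm has regret $O(T\sqrt{\log K})$ on this instance. For $\beta=1$, ES is therefore within a polylogarithmic factor of the worst possible algorithm. This persists forever if $M\le\exp(K/\log^{18}K)$, and for an exponentially long time if $M$ is larger.

The condition $M\ge K^{12}$ does not protect smaller ensembles, since we may take $K=\lceil\log M\,(\log\log M)^{19}\rceil$.

**Corollary 1.** *Let $\beta=1$, with $L$ and $\gamma$ as in Theorem 1. For every sufficiently large $M$, there is an instance with $K=\tilde O(\log M)$ actions on which $\mathrm{Regret}(T)\ge cT/(\log\log M)^{30}$ for all $T\ge K^2$.*

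The theorem has limitations. It concerns the infinite-width limit, and the instance uses high-dimensional inputs, nonzero prior means and polynomially small noise. We have not optimized the logarithmic exponents, so the statement is informative only asymptotically.

**Comparison with the bound of Qin et al. [2022].** Freeze the hidden layers and set $\gamma_L=\beta=1$. Then $\Gamma=\Sigma_0$, and their Theorem 1 gives, on the same instance,
$$\mathrm{Regret}(T)=O\left(\sqrt{KT\log K}+T\sqrt{\frac{K\log K\,\log(6TM)}{M}}\right).$$
Theorem 1 shows that neither term survives the training of a hidden layer. It rules out every bound of the form $\mathrm{poly}(K,\log(TM))\,(T^{1-\alpha}+TM^{-\alpha})$ with $\alpha>0$, for every constant $\beta\ge1$.

**Comparison with the lower bound of Janz et al. [2026].** Their obstruction is that fewer than $d$ models cannot span $\mathbb R^d$, so it disappears once $M\ge d$. Ours is an error shared by all the models. It is nearly $\sqrt K$ times their standard deviation, which is why exponentially many models fail to cover it.

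## 5 A general regret bound

The next bound requires only that $\Gamma\succeq\Sigma_0$, which holds in (2) whenever $\gamma_L\ge1$. Following Qin et al., put $\eta=2\sqrt{\mathbb E\max_a\theta(a)^2+\sigma^2}$.

**Theorem 2.** *Let $\Gamma\succeq\Sigma_0$, $\beta=1$, $K\ge2$, $T\ge3$ and $0<\delta\le1/2$. Put $Q=(K\log T/\delta)^{CK}$ for a sufficiently large universal constant $C$. If $M\ge Q$, then*
$$\mathrm{Regret}(T)\le2\eta\delta T+\eta\sqrt{QT}.$$

Taking $\delta=1/K$ and suitable $M=T=\exp(O(K\log K))$ gives regret at most $3\eta T/K$. Hence the exponent $K/\log^{18}K$ in Theorem 1 is optimal up to logarithmic factors.

### 5.1 Proof of Theorem 2

We combine the union bound over action counts of Lu and Van Roy [2017] with an optimism argument in the style of Agrawal and Goyal [2013]. Here and later, all noises and perturbations are drawn in advance, and the $k$-th execution of an action uses the $k$-th entries of its sequences.

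Write $f=\Sigma_0^{1/2}\zeta_0$ and $g_m=\Sigma_0^{1/2}\zeta_m$ with independent standard Gaussian vectors. For $\mathbf k\in\{1,\dots,T\}^K$, define $U_m(\mathbf k)\in\mathbb R^{2K}$ as follows. Its first half is $\zeta_m$. Its second half lists, for each $a$, the sum of the first $k_a$ perturbations of model $m$ at $a$, divided by $\sigma\sqrt{k_a}$. Define $U_0(\mathbf k)$ in the same way from $-\zeta_0$ and the reward noise.

Let $p_a$ be row $a$ of the regression matrix in (1), padded with zeros, and let $\mathbf 1_a$ be the indicator vector of $a$. With $k_{a'}=\max\{1,k_{t,a'}\}$, we have
$$f_{t,m}(a)-f(a)=\langle w_{t,a},U_0(\mathbf k)+U_m(\mathbf k)\rangle,$$
where $w_{t,a}$ does not depend on $m$ and
$$\|w_{t,a}\|^2=(\mathbf 1_a-p_a)^\top\Sigma_0(\mathbf 1_a-p_a)+\sum_{a'\in S_t}\frac{\sigma^2p_a(a')^2}{k_{t,a'}}.$$
Replacing $\Sigma_0$ by $\Gamma$ can only increase this expression, and $p_a$ minimizes the result among vectors supported on $S_t$. Comparing with $\mathbf 1_a$ gives $\|w_{t,a}\|^2\le\sigma^2/k_{t,a}$ for $a\in S_t$.

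The Gaussian maximal inequality on dyadic ranges of counts gives an $r_0=O(\sqrt{\log(K\log T/\delta)})$ such that $\|U_0(\mathbf k)\|_\infty\le r_0$ for all $\mathbf k$, with probability at least $1-\delta^2/2$. Given such a $U_0$, the vectors $U_0(\mathbf k)+U_m(\mathbf k)$ are independent over $m$. Each lies in any given orthant with probability at least $p=\bar\Phi(r_0)^{2K}$, where $\bar\Phi$ is the standard normal tail.

By Chernoff's bound, every orthant then contains at least $pM/2$ of these vectors for every $\mathbf k$, except with probability $(4T)^Ke^{-pM/8}\le\delta^2/2$. Call the resulting event $\mathcal E$. It does not involve the indices $m_t$. On $\mathcal E$, at every timestep at least a fraction $p/2$ of the models are *optimistic*, meaning that $f_{t,m}(A_*)\ge f(A_*)$.

Choose $r_1=O(\sqrt{K\log(KT)})$ so that $\max_{\mathbf k}\|U_0(\mathbf k)+U_{m_t}(\mathbf k)\|\le r_1$ with probability at least $1-1/T$. Put $k_0=\lceil4r_1^2/\delta^2\rceil$. Call timestep $t$ *exceptional* if this norm bound fails or $k_{t,A_t}<k_0$. The expected number of exceptional timesteps is at most $Kk_0+1$. At any other timestep, the sampled model has error at most $\delta\sigma/2$ on every action executed at least $k_0$ times.

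The first timestep that is optimistic and not exceptional therefore executes an action with gap at most $\delta\sigma/2$. By comparison with that action, every later nonexceptional timestep has gap at most $3\delta\sigma/2$. Let $T_*$ count the timesteps up to and including this first one, truncated at $T$. Every earlier optimistic timestep is exceptional, so
$$\tfrac p2\,\mathbb E[T_*\mathbf 1_{\mathcal E}]\le Kk_0+2.$$
The number $T'$ of timesteps with gap above $2\delta\sigma$ thus satisfies
$$\mathbb ET'\le\delta^2T+(1+2/p)(Kk_0+2)\le\delta^2T+Q.$$
By Cauchy–Schwarz, $\mathrm{Regret}(T)\le2\delta\sigma T+\eta\sqrt{T\,\mathbb ET'}$. Since $2\sigma\le\eta$, the theorem follows. ∎

## 6 The hard instance

From now on, constants depend only on $L$, $\beta$ and $\gamma$, and asymptotic notation refers to $K\to\infty$.

### 6.1 Kernels

Let $\kappa$ and $\vartheta$ be the multiples of $\kappa_L$ and $\sum_i\gamma_i\psi_i$ for which
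$$\kappa(1)-\kappa(0)=\vartheta(1)-\vartheta(0)=1.$$
We measure rewards in units of $\beta\sqrt{1-\kappa_L(0)}$. On unit inputs, $g_m$ then has kernel $\kappa$ and $f$ has kernel $\kappa/\beta^2$. These rescalings change the noise and the ridge term in (1) only by constant factors.

**Lemma 1.** *The functions $\kappa$ and $\vartheta$ are power series on $[-1,1]$ with nonnegative coefficients and positive constant terms. For $s\in[0,1]$,*
$$\kappa(1)-\kappa(\sqrt{1-s^2})\le Cs^2,\qquad \vartheta(1)-\vartheta(\sqrt{1-s^2})\le Cs.$$
*Moreover, $0<\vartheta'(0)<\kappa'(0)$.*

The proof is in Appendix A. The last inequality says that training underestimates the correlation between nearly orthogonal inputs, once the constant component is removed.

### 6.2 Actions

For an integer $n$, set
$$\ell=\lceil\log n\rceil,\qquad N=n\ell^{10},\qquad \epsilon=\ell^{-5},\qquad s=\ell^{-15}n^{-1/2},\qquad \Delta=\ell^{-19},$$
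$$q=\epsilon/N,\qquad r=\bar\Phi^{-1}(q),\qquad \tau=N\ell^4,\qquad T_1=N^6.$$
Take the largest $n$ with $2N+2n+1\le K$, so that $K\le3N$. We have $r^2\sim2\ell$, $\tau q=1/\ell$ and $\epsilon r=o(1/r)$.

We use three consequences of the Mills ratio bounds, for any fixed $C$:

- $\bar\Phi(x-C/r)=O(\bar\Phi(x))$ uniformly in $x\le Cr$.
- The normal density has order $rq$ on $[r-C/r,r+C/r]$.
- $\bar\Phi(\beta x)\ge c\,\bar\Phi(x)^{\beta^2}$ for $x\ge1$.

The instance has $N$ *pairs* $\{j^-,j^+\}$ and $n$ *blocks* $\{b,b'\}$ of *probes*. We always write $b'$ for the partner of probe $b$. Choose unit vectors $e_j$ and $v_b$ that are mutually orthogonal, except that $\langle v_b,v_{b'}\rangle=1/\ell$. Put $v=-\sum_bv_b/\|\sum_bv_b\|$.

| Action | Input | Prior mean |
|---|---|---|
| null | $0$ | $0$ |
| $j^-$ | $e_j$ | $-r$ |
| $j^+$ | $\sqrt{1-s^2}\,e_j+sv$ | $-r+\Delta$ |
| probe $b$ | $v_b/N$ | $-r/N$ |

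Any remaining actions have input $0$ and prior mean $-1$, and are never selected.

The mechanism is as follows. With overwhelming probability, each $j^+$ is better than $j^-$. While ES searches for a pair that beats the null action, it occasionally executes probes. It is more likely to try the second probe of a block when the first was good. Because the models underestimate the correlation within a block, these second observations exceed their predictions on average. The models attribute the excess to a trend along $-v$, and they all come to prefer $j^-$ to $j^+$. Once a good pair is found, the probes are too small to compete, and the error is never corrected.

The null action does not affect (1), so we omit it from $S_t$. For the other actions, **we divide $f(a)$, $g_m(a)$ and $f_{t,m}(a)$ by $\|x_a\|$ and keep the same notation.** We call the rescaled $f_{t,m}(a)$ a *score*, and $\mu_0(a)+\|x_a\|f_{t,m}(a)$ a *value*. Thus a probe has positive value exactly when its score exceeds $r$. Kernel matrices such as $\vartheta_{SS}$ are evaluated at the normalized inputs.

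### 6.3 Interpolation

A pair or block is *touched* by $S$ if it meets $S$. A set $S$ is *admissible* if it contains at most one action of each pair. Define
$$I_Sw=\vartheta_{\cdot S}\vartheta_{SS}^{-1}w_S,\qquad \nabla_jw=w(j^+)-w(j^-),$$
$$\rho=\kappa(1/\ell)-\kappa(0),\qquad \lambda=\vartheta(1/\ell)-\vartheta(0),\qquad \chi=\vartheta(0)-\vartheta(s\langle v,v_b\rangle).$$
By Lemma 1, the numbers $\rho$, $\lambda$ and $\rho-\lambda$ are positive and of order $1/\ell$. Since $\langle v,v_b\rangle=-\sqrt{(1+1/\ell)/(2n)}$, the number $\chi$ is positive and of order $\ell^{-15}/n$.

Let $\Psi_S(w)$ be the following sum over blocks. A block contributes $0$ if it is untouched, $w(b)$ if only $b$ belongs to $S$, and $(w(b)+w(b'))/(1+\lambda)$ if both probes do.

A Gaussian vector $g$ with kernel $\kappa$ can be realized as a common *level* $\xi(g)\sim N(0,\kappa(0))$ plus an independent vector of *residuals* with kernel $\kappa-\kappa(0)$. The same holds for $f$, with variances divided by $\beta^2$.

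**Lemma 2.** *Let $S$ be admissible, with $J$ pair actions and $P$ probes. Then $\vartheta_{SS}\succeq I/2$ and $\|I_Sw\|_\infty=O(\|w\|_\infty)$. There is a linear functional $h_S$ of $w_S$, with $|h_S(w)|\le\|w\|_\infty$, such that:*

*(a) Up to $O(\epsilon\|w\|_\infty)$, $I_Sw$ equals $h_S(w)$ on untouched pairs and blocks, and equals $(1-\lambda)h_S(w)+\lambda w(b')$ at a probe $b\notin S$ with $b'\in S$.*

*(b) For every $j$,*
$$\nabla_jI_Sw=-\chi\big(\Psi_S(w)+O(n|h_S(w)|)\big)+O(\ell^{-20}\|w\|_\infty).$$
*In particular, $|\nabla_jI_Sw|=O(\ell^{-15}\|w\|_\infty)$.*

*(c) If $J\ge1$ and $P\le\epsilon J$, then $|h_S(w)|\le|\bar w|+O(\epsilon\|w\|_\infty)$, where $\bar w$ is the average of $w$ over the pair actions in $S$.*

*(d) If $g$ has kernel $\kappa$, then $\xi(g)-h_S(g)$ has variance $O(1/(1+|S|))$, and $\nabla_j(g-I_Sg)$ has variance $O(s^2)$.*

The proof is in Appendix B.

### 6.4 A regularity event

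Since $M\ge T_1^2$, the first $T_1$ sampled indices are distinct with probability at least $1/2$. We fix an entire index sequence with this property and condition on it throughout. Let $\mathcal M$ be the set of models sampled before timestep $\max\{T,T_1\}$. The assumptions of Theorem 1 give $\log|\mathcal M|\le3n\ell^{-8}$.

Let $\xi$ be the level of $f$, and let $z_j$ and $z_b$ be its residuals at $j^-$ and $b$. For $t<T_1$, define $\xi_t$, $Z_{t,j}$ and $Z_{t,b}$ in the same way from $g_{m_t}$. The $Z$ variables are standard normal, and the $z$ variables have variance $\beta^{-2}$. Residuals of the same function at partner probes have correlation $\rho$. Apart from this, all these variables are independent.

By orthogonality, $z_j$ is jointly independent of $\xi$, of $f$ outside pair $j$, and of the models and noises. ES does not use $f(j^\pm)$ until after it has decided to touch pair $j$. This gives the following property.

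> **(I)** The residual $z_j$ is independent of any event of the form "pair $j$ is first touched at timestep $t$, and $\xi$, the earlier actions and the residuals of previously touched pairs and blocks satisfy a given condition."

In particular, the $z_j$, listed in the order in which pairs are touched, are i.i.d. and independent of $\xi$. Extend this list with independent copies if it ends, and let $\bar z_J$ be the average of its first $J$ terms.

**Lemma 3.** *There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le N^{-2\beta^2}$ on which the following hold. Statements involving $S_t$ apply whenever $S_t$ is admissible.*

*(G1) The vectors $f$ and $g_{m_t}$, $t<T_1$, have levels and entries $O(r)$, and differences $\nabla_j$ of size $O(sr)$. Also, $z_j\le2r$ for all $j$.*

*(G2) For all $t$ and $m\in\mathcal M$, entrywise, $f_{t,m}=g_m+I_{S_t}(f-g_m)+O(N^{-1/2})$ and $f_{t,m}=O(\sqrt n)$.*

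*(G3) For all $t\le T_1$, $m\in\mathcal M$ and $j$, $|\nabla_j(g_m-I_{S_t}g_m)|\le C\Delta$.*

*(G4) For $t<T_1$, $|\xi_t-h_{S_t}(g_{m_t})|\le Cr/\sqrt{1+|S_t|}$. For $1\le J\le N$, $|\bar z_J|\le Cr/\sqrt J$.*

*(G5) For every $j$, some $t\in(2\tau,T_1)$ has $Z_{t,j}\ge2r+1$ and $Z_{t,j'}\le2r$ for all $j'\ne j$.*

The proof is in Appendix C. By (G2), every probe has value $O(\sqrt n/N)=o(1/r)$.

## 7 Completion of the proof of Theorem 1

Let $J_t$ and $P_t$ count the pair actions and the probes in $S_t$. Suppose that $t<T_1$ and $S_t$ is admissible. Let $g_t^\circ$ be $g_{m_t}$ with its entry at each $j^+$ replaced by its entry at $j^-$, and put
$$B_t=\xi_t+h_{S_t}(f-g_t^\circ),\qquad V_{t,b}=Z_{t,b}+\lambda(z_{b'}-Z_{t,b'})\mathbf 1\{b'\in S_t\}.$$
On $\mathcal G\cap\{|\xi|\le\epsilon\}$, Lemma 2(a,b), (G1) and (G2) give the scores of the sampled model:
$$f_{t,m_t}(a)=O(\epsilon r)+\begin{cases}Z_{t,j}+B_t,&a=j^\pm,\ \text{pair $j$ untouched},\\ z_j,&a=j^\pm,\ \text{pair $j$ touched},\\ V_{t,b}+B_t+O(|B_t|/\ell),&a=b\notin S_t,\\ z_b,&a=b\in S_t.\end{cases}\tag{3}$$
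The offset $\Delta$ is smaller than the error term here.

Call $S_t$ *balanced* if it is admissible, $J_t\ge n^{1/4}$ and $P_t\le\epsilon J_t$. On the same event, Lemma 2(c), (G1) and (G4) show that a balanced $S_t$ satisfies
$$h_{S_t}(f)=O(\epsilon r),\qquad\text{and}\qquad B_t=O(\epsilon r)\ \text{ if }t<T_1.\tag{4}$$

For a constant $c_0>0$, let $\mathcal P_t$ be the event that

- $|\xi|\le\epsilon$, $S_t$ is balanced and $J_t\le N/2$;
- $z_j\le r-1/r$ for every touched pair;
- $\Psi_{S_t}(z)\ge c_0n\ell^{-7/2}$.

We first show that ES reaches such a state.

**Lemma 4.** *If $c_0$ is small enough, then $\mathbb P(\mathcal P_t\mid|\xi|\le\epsilon)\ge1/2$ for every $t\in[\tau,2\tau]$.*

*Proof.* Condition on $|\xi|\le\epsilon$. This event has probability at least $c\epsilon$, so $\mathcal G$ still has probability $1-o(1)$. Put $t_0=\lceil\sqrt n\rceil$.

**Step 1: the data are balanced from timestep $t_0$ to $2\tau$.** The following hold with probability $1-o(1)$:

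- (E1) All $z_j$ and $z_b$ are at most $r-1/r$.
- (E2) $|\bar z_J|\le\sqrt r$ for all $J$.
- (E3) At most $N/4$ pairs have $Z_{u,j}\ge r-1/r$ for some $u\le2\tau$.

Indeed, union bounds and Markov's inequality give failure probabilities $O(Nq)$, $O(e^{-r/2})$ and $O(\tau q)$. On $\mathcal G$ and (E1), equation (3) assigns negative values to touched pairs and executed probes, so they lose to the null action. By induction, $S_u$ is admissible for all $u\le2\tau$.

We next compare how often probes and pairs are tried. Let $\mathcal F_u$ be generated by $f$, the models sampled before $u$, their levels, and all noises, perturbations and tie-breaking variables. Let $\mathcal F_u^+$ also include $\xi_u$ and the residuals $Z_{u,\cdot}$ of touched pairs and executed probes. Then $B_u$ is $\mathcal F_u^+$-measurable. For $b\notin S_u$, put
$$Z'_{u,b}=Z_{u,b}-\rho Z_{u,b'}\mathbf 1\{b'\in S_u\}.$$
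Given $\mathcal F_u^+$, these are centered Gaussians with variance at most one. They are independent of the residuals of untouched pairs, which are i.i.d. standard normal. Choose $C_1\ge1$ so that, on $\mathcal G$, we have $|B_u|\le C_1r$ and every probe $b\notin S_u$ has score at most $Z'_{u,b}+B_u+C_1/r$.

Call timestep $u$ *open* if $S_u$ is admissible and $J_u\le N/2$. Set $X_u=Y_u=0$ unless $u$ is open and $B_u\ge-C_1r$. In that case, set
$$Y_u=\mathbf 1\{Z_{u,j}+B_u\ge r+1/r\text{ for some untouched pair }j\},$$
$$X_u=(1-Y_u)\,\mathbf 1\{Z'_{u,b}+B_u\ge r-C_1/r\text{ for some probe }b\notin S_u\}.$$
At an open timestep on $\mathcal G$ and (E1), $Y_u=1$ forces ES to touch a new pair, and executing a probe requires $X_u=1$.

Suppose that $u$ is open and $B_u\ge-C_1r$. Write $w=\bar\Phi(r+1/r-B_u)$ and $N'=N-J_u\ge N/2$. A centered Gaussian with variance at most one exceeds any $x$ with probability at most $2\bar\Phi(x)$. Hence
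$$\mathbb E[X_u\mid\mathcal F_u^+]\le Cnw(1-w)^{N'},\qquad \mathbb E[Y_u\mid\mathcal F_u^+]\ge N'w(1-w)^{N'-1}.$$
Since $n/N=\epsilon^2$, we have in all cases $\mathbb E[X_u\mid\mathcal F_u]\le C\epsilon^2\,\mathbb E[Y_u\mid\mathcal F_u]$. As $X_uY_u=0$, the product $\prod_{k<u}\epsilon^{-X_k}(1-C\epsilon)^{Y_k}$ is a nonnegative supermartingale. By Ville's inequality, it stays below $\epsilon^{-1/2}$ with probability at least $1-\sqrt\epsilon$. On that event,
$$\Big(\sum_{k<u}X_k-\tfrac12\Big)\log(1/\epsilon)\le2C\epsilon\sum_{k<u}Y_k.$$
The sum on the left is an integer, and $\log(1/\epsilon)\to\infty$. Thus $\sum_{k<u}X_k\le\epsilon\sum_{k<u}Y_k$, and
$$P_u\le\epsilon J_u\quad\text{whenever all timesteps before $u$ are open}.\tag{5}$$

Given $\mathcal F_u$, the variable $B_u-h_{S_u}(f)$ is a centered Gaussian. So if $u$ is open and $h_{S_u}(f)\ge-2\sqrt r$, then
$$\mathbb E[Y_u\mid\mathcal F_u]\ge\tfrac12\Big(1-\big(1-\bar\Phi(r+3\sqrt r)\big)^{N/2}\Big)=n^{-o(1)}.$$
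By comparison with a binomial variable, with probability $1-o(1)$ either these two conditions fail at some $u<t_0$, or $\sum_{u<t_0}Y_u\ge n^{1/4}$. On the events above, the conditions cannot fail. Every $u\le t_0$ is open because $J_u\le u$. By (5), (E2) and Lemma 2(c), we have $|h_{S_u}(f)|\le2\sqrt r$; if $J_u=0$, then $S_u$ is empty and $h_{S_u}=0$. Therefore $J_{t_0}\ge n^{1/4}$.

Now induct from $t_0$. If $S_u$ is balanced, then (3) and (4) show that a new pair can be touched only if $Z_{u,j}\ge r-1/r$. By (E3), $J_{u+1}\le t_0+N/4\le N/2$. The next timestep is therefore open, and (5) shows that $S_{u+1}$ is balanced. This proves the first two conditions of $\mathcal P_t$ with probability $1-o(1)$.

**Step 2: an independent-block process has positive bias.** Define a set $S_u^\circ$ of *marked* probes, starting from $S_{t_0}^\circ=\emptyset$. Let $V_{u,b}^\circ$ be $V_{u,b}$ with $S_u^\circ$ in place of $S_u$. At each timestep, in every block, mark the unmarked probe with the largest $V_{u,b}^\circ$, provided that this exceeds $r$. The blocks evolve independently and with the same distribution.

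Fix a block. Its first marked probe $b$ and the marking time $u_1$ depend only on the $Z$ variables. Hence the first mark contributes zero in expectation to $\Psi_{S_t^\circ}(z)$. A second mark adds
$$\frac{z_b+z_{b'}}{1+\lambda}-z_b=\frac{z_{b'}-\lambda z_b}{1+\lambda}.$$
Given $b$, $u_1<t$ and $z_b=y$, a second mark before $t$ is independent of $z_{b'}$ and has probability
$$G(y)=1-\left(1-\bar\Phi\Big(\frac{r-\lambda y}{\nu}\Big)\right)^{t-1-u_1},\qquad \nu^2=1-2\lambda\rho+\lambda^2=1+O(\ell^{-2}).$$
We have $\mathbb E[z_{b'}\mid z_b]=\rho z_b$. By Gaussian integration by parts, the expected addition given $b$ and $u_1$ is
$$\frac{\rho-\lambda}{1+\lambda}\,\mathbb E[z_bG(z_b)]=\frac{\rho-\lambda}{(1+\lambda)\beta^2}\,\mathbb E[G'(z_b)].$$
The derivative $G'$ is nonnegative. If $u_1\le\tau/2$ and $|y|\le1$, then $G'(y)\ge c\tau\lambda rq$. Also, $\mathbb P(u_1\le\tau/2)\ge c\tau q$. The expected contribution of a block is therefore at least
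$$c(\rho-\lambda)\lambda r(\tau q)^2\ge3c_0\ell^{-7/2}$$
for a suitable $c_0>0$. Each contribution is at most $|z_b|+|z_{b'}|$ in absolute value. By Chebyshev's inequality, with probability $1-o(1)$,
$$\Psi_{S_t^\circ}(z)\ge2c_0n\ell^{-7/2}.\tag{6}$$

**Step 3: ES agrees with this process on nearly all blocks.** On the events of Step 1, equations (3) and (4) give a constant $C_2$ with two properties for $t_0\le u<t$. First, each unexecuted probe has score within $\omega=C_2\epsilon r$ of $V_{u,b}$. Second, an unexecuted probe or untouched pair with residual $Z_{u,\cdot}<r-C_2/r$ has negative value.

Call a block *spoiled* if it is touched before $t_0$, or if one of the following occurs at some $u\in[t_0,t)$:

1. One of its unmarked probes has $|V_{u,b}^\circ-r|\le\omega$.
2. One of its probes and some other probe or pair both have residual $Z_{u,\cdot}\ge r-C_2/r$.

On an unspoiled block, $S_u$ and $S_u^\circ$ agree, by induction on $u$. Indeed, an unmarked probe with $V_{u,b}^\circ<r-\omega$ is neither executed nor marked. One with $V_{u,b}^\circ>r+\omega$ has positive value. Since case 2 does not occur, it is the only action with positive value, and it is both executed and marked.

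Condition on the past and on true residuals of size $O(r)$ in the block, as guaranteed by (G1). Then $V_{u,b}^\circ$ is Gaussian with mean $O(1/r)$ and variance $1+O(\ell^{-2})$. Case 1 thus has probability $O(rq\omega)=O(q\epsilon\ell)$ per timestep. Case 2 has probability at most
$$O(Nq^2)+\bar\Phi\left(\frac{2r-2C_2/r}{\sqrt{2+2\rho}}\right)=O(q\epsilon)+q^{2-o(1)},$$
where the second term covers the partner probe. Summing over at most $2\tau$ timesteps gives $O(\epsilon)$.

By Markov's inequality, with probability $1-o(1)$ at most $t_0+n\epsilon\sqrt\ell$ blocks are spoiled. Each changes $\Psi$ by $O(r)$, so
$$|\Psi_{S_t}(z)-\Psi_{S_t^\circ}(z)|=O(n\ell^{-4}).$$
Together with (6), this proves the last condition of $\mathcal P_t$. ∎

For $t\in[\tau,2\tau]$, let $\mathcal L_t$ be the event that $\mathcal P_t$ holds and $A_t$ belongs to a previously untouched pair $j_*$ with $z_{j_*}\ge r+1/r$. After this event, ES does not recover.

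**Lemma 5.** *On $\mathcal L_t\cap\mathcal G$, every action $A_u$ with $t\le u<T$ has the form $j^-$.*

*Proof.* We show by induction on $u<\max\{T,T_1\}$ that $A_u=j^-$ for a pair $j$ not touched by $S_t$. Suppose this holds from $t$ to $u-1$. Then $S_u$ is balanced and contains the same probes as $S_t$. In particular, $\Psi_{S_u}(f)=\Psi_{S_t}(z)+O(n\epsilon)$. By (4) and Lemma 2(b), for every $j$,
$$\nabla_jI_{S_u}f\le-\chi n\big(c_0\ell^{-7/2}-O(\epsilon r)\big)+O(\ell^{-20}r)\le-c\Delta\sqrt\ell.$$

First let $u\le T_1$. By (G2) and (G3), for all $j$ and $m\in\mathcal M$,
$$\Delta+\nabla_jf_{u,m}\le-c\Delta\sqrt\ell+O(\Delta)<0.$$
Every such model prefers $j^-$ to $j^+$ in every pair. In particular, $A_t=j_*^-$.

Lemma 2(b), (G2) and (G3) also give $|\nabla_jf_{u,m}|=o(1/r)$. Hence every model in $\mathcal M$ assigns value $z_j-r+o(1/r)$ to both actions of a touched pair. For $u>t$, the value of $j_*^-$ is at least $1/(2r)$. It beats the null action, all probes, and all pairs touched by $S_t$. This completes the induction up to $T_1$.

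Consider the timestep that (G5) provides for pair $j$. If the pair is still untouched, then (3) and (4) give it score at least $2r+1-o(1)$. Every other pair has score at most $2r+o(1)$, so ES touches pair $j$. Thus $S_{T_1}$ touches every pair.

For $u>T_1$, the induction hypothesis now forces $S_u=S_{T_1}$. The bound (G3) therefore continues to apply, and so does the argument above. ∎

It remains to bound the probability of these events. Given $\mathcal P_t$, with probability at least $cNq=c\epsilon$ some untouched pair has $Z_{t,j}\ge r+1/r$. On $\mathcal G$, equations (3) and (4) then force ES to touch a new pair. By Lemmas 3 and 4,
$$\mathbb P(\mathcal P_t,\ A_t\text{ touches a new pair})\ge c\epsilon^2-\mathbb P(\mathcal G^c)\ge c'\epsilon^2.$$
Property (I) now gives
$$\mathbb P(\mathcal L_t)\ge c'\epsilon^2\,\bar\Phi\big(\beta(r+1/r)\big)\ge c\epsilon^2q^{\beta^2}.$$
The events $\mathcal L_t$ are disjoint, because $\mathcal L_t$ excludes $\mathcal P_u$ for all $u>t$. Hence
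$$\mathbb P\Big(\mathcal G\cap\bigcup_{t=\tau}^{2\tau}\mathcal L_t\Big)\ge c\tau\epsilon^2q^{\beta^2}-N^{-2\beta^2}\ge c'N^{1-\beta^2}\ell^{-6-5\beta^2}.$$

On this event, Lemma 5 and (G1) show that every timestep from $2\tau$ to $T-1$ has gap at least $\Delta-O(sr)\ge\Delta/2$. There are at least $T/2$ such timesteps, and gaps are always nonnegative. The bound holds for every index sequence fixed in Section 6.4, and those sequences have total probability at least $1/2$. Therefore
$$\mathrm{Regret}(T)\ge cN^{1-\beta^2}\ell^{-25-5\beta^2}\,T.$$
Since $N\le K$ and $\ell\le\log K$, Theorem 1 follows. ∎

## 8 Concluding remarks

The guarantee of Qin et al. [2022] depends on the agreement between the prior covariance and the kernel used for training. Correct prior samples, correct perturbations and exact calibration on every fixed design do not replace that agreement. For wide ReLU networks, training one hidden layer raises the worst-case ensemble size from polynomial in $K$ to $\exp(\tilde\Theta(K))$.

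Agreement can be restored by freezing the hidden layers. The initialization of He et al. [2020] also restores it when the rewards are drawn from the tangent-kernel prior. We do not know whether the exponential lower bound persists in fixed input dimension or under feature learning. It would also be useful to find the least inflation, as a function of $K$, that makes a polynomial ensemble sufficient. Theorem 1 shows that no constant inflation of the initialization does.

# Appendices

## A Proof of Lemma 1

We have $\phi(0)=1/\pi$, $\phi(1)=1$ and $\phi'(y)=1/2+\arcsin(y)/\pi$. Thus $\phi$ and $\phi'$ are power series whose coefficients are nonnegative and sum to one. The same holds for every $\kappa_i$ and for
$$\psi_i=\kappa_i\prod_{k=i}^{L-1}\phi'\circ\kappa_k.$$
Since $\psi_L=\kappa_L$ and $\gamma_L>0$, both $\kappa$ and $\vartheta$ have positive constant and linear coefficients.

On $[0,1]$, we have $1-\kappa_i(y)\le1-y$ and $1-\phi'(y)=\arccos(y)/\pi\le\sqrt{1-y}$. Hence $1-\psi_i(y)\le(L+1)\sqrt{1-y}$. Taking $y=\sqrt{1-s^2}\ge1-s^2$ gives the two continuity bounds.

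For $i<L$, put $F=\kappa_{L-i}'$. Since $\kappa_L=\kappa_{L-i}\circ\kappa_i$,
$$\frac{\psi_i'(y)}{\kappa_L'(y)}=1+\frac{xF'(x)}{F(x)},\qquad x=\kappa_i(y).$$
Write $F(x)=\sum_kF_kx^k$. This series is nonconstant, has nonnegative coefficients, and has $F_0>0$. The derivative of $xF'(x)/F(x)$ with respect to $\log x$ is the variance of the distribution with weights $F_kx^k/F(x)$, so it is positive. Thus $\psi_i'/\kappa_L'$ is strictly increasing on $[0,1)$.

Some $\gamma_i$ with $i<L$ is positive, so $\vartheta'/\kappa'$ is strictly increasing as well. Both $\vartheta'$ and $\kappa'$ integrate to one over $[0,1]$. It follows that $\vartheta'(0)<\kappa'(0)$. ∎

## B Proof of Lemma 2

For empty $S$, take $I_S=0$ and $h_S=0$. In general, write
$$\vartheta_{SS}=\vartheta(0)\mathbf 1\mathbf 1^\top+I+E.$$
Because $S$ is admissible, the only nonzero entries of $E$ are $\lambda$ between partner probes, $-\chi$ between a probe and an action $j^+$, and $O(s^2)$ between two different actions of the form $j^+$. We have $N\chi=O(\epsilon)$ and $Ns^2=\ell^{-20}$. Apart from the entry $\lambda$, each absolute row sum of $E$ is therefore $O(\epsilon)$.

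Both the row-sum norm and the spectral norm of $E$ are thus $o(1)$, which gives $\vartheta_{SS}\succeq I/2$. The vector $p=(I+E)^{-1}\mathbf 1$ has entries in $[1/2,2]$, and its entries at pair actions are $1+O(\epsilon)$.

Let $\alpha=\vartheta_{SS}^{-1}w_S$ and $h=h_S(w)=\vartheta(0)\mathbf 1^\top\alpha$. Then
$$(I+E)\alpha=w_S-h\mathbf 1,\qquad h=\frac{p^\top w_S}{1/\vartheta(0)+p^\top\mathbf 1}.\tag{7}$$
Assume by scaling that $\|w\|_\infty\le1$. Then $|h|\le1$ and $\|\alpha\|_\infty\le4$. If $P\le\epsilon J$, the numerator in (7) is $J\bar w+O(\epsilon J)$ and the denominator is at least $J(1-O(\epsilon))$. This proves (c).

Put $\alpha_{b'}=0$ for $b'\notin S$. The row of (7) for a probe $b\in S$ reads
$$\alpha_b+\lambda\alpha_{b'}=w(b)-h+O(\epsilon).\tag{8}$$
Combining (8) with
$$I_Sw(a)=h+\sum_{a'\in S}(\vartheta_{aa'}-\vartheta(0))\alpha_{a'}$$
proves (a) and the bound on $\|I_Sw\|_\infty$. Solving (8) in each block gives $\sum_b\alpha_b=\Psi_S(w)+O(n|h|+n\epsilon)$.

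We have $\nabla_jI_Sw=d^\top\alpha$, where $d_a=\vartheta_{j^+a}-\vartheta_{j^-a}$. The entry $d_a$ equals $-\chi$ at probes. It is $O(s)$ within pair $j$, by Lemma 1, and $O(s^2)$ at other pair actions. Since $n\chi\epsilon+s+Ns^2=O(\ell^{-20})$, part (b) follows.

For (d), the same decomposition gives $\kappa_{SS}=\kappa(0)\mathbf 1\mathbf 1^\top+I+E'$ with $\|E'\|=o(1)$. By (7),
$$\xi(g)-h_S(g)=\frac{\xi(g)/\vartheta(0)-p^\top(g_S-\xi(g)\mathbf 1)}{1/\vartheta(0)+p^\top\mathbf 1}.$$
The residual vector has covariance $I+E'$, so this expression has variance $O(1/(1+|S|))$. Moreover, $\kappa_{SS}\preceq C\vartheta_{SS}$, so
$$\mathrm{Var}(\nabla_jI_Sg)\le Cd^\top\vartheta_{SS}^{-1}d=O(n\chi^2+s^2+Ns^4)=O(s^2).$$
Lemma 1 gives $\mathrm{Var}(\nabla_jg)=O(s^2)$, which completes the proof. ∎

## C Proof of Lemma 3

We show that each property fails with probability $o(N^{-2\beta^2})$ when its constants are large enough.

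**(G1) and (G4).** Apart from the bound $z_j\le2r$, these assert that polynomially many centered Gaussians lie within $Cr$ standard deviations of zero. We use Lemma 1 for $\nabla_j$ and property (I) for $\bar z_J$. For $\xi_t-h_{S_t}(g_{m_t})$, we condition on $S_t$, which is independent of $g_{m_t}$ and its level, and apply Lemma 2(d). A union bound suffices because $r^2\sim2\log N$. The bound $z_j\le2r$ fails with probability at most $N\bar\Phi(2\beta r)=N^{1-4\beta^2+o(1)}$.

**(G2).** Recall that $\log|\mathcal M|=o(n)$. Except with probability $e^{-cn}$, all $m\in\mathcal M$ satisfy $\|g_m\|_\infty\le\sqrt n$, and all running averages of the reward noises and of their perturbations are $O(\sigma\sqrt n)$. For the latter claim, sum the tail bounds $e^{-ckn}$ over the number $k\ge1$ of terms in the average.

In normalized coordinates, (1) becomes
$$f_{t,m}=g_m+\vartheta_{\cdot S}(\vartheta_{SS}+D)^{-1}(f-g_m+e)_S.$$
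Here $D$ is diagonal and nonnegative with $\|D\|=O(\sigma^2N^2)=O(N^{-4})$, and $\|e\|_\infty=O(\sigma N\sqrt n)=O(N^{-3/2})$. Rows of $\vartheta_{\cdot S}$ have Euclidean norm $O(\sqrt N)$, and $\vartheta_{SS}\succeq I/2$. Removing $D$ and $e$ thus changes each score by $O(N\sqrt n\,\|D\|+N\|e\|_\infty)=O(N^{-1/2})$. The bound $f_{t,m}=O(\sqrt n)$ then follows from Lemma 2.

**(G3).** Fix $m\in\mathcal M$. If $m$ is not sampled before $T_1$, then $S_t$ is independent of $g_m$ for every $t\le T_1$. Otherwise, it is sampled exactly once in that period. Consider the $K$ runs obtained by forcing each possible action at that timestep. Up to $T_1$, the actions of each run are independent of $g_m$, and the actual run is one of them.

Apply Lemma 2(d) to each admissible set in each run. Since $\Delta^2/s^2=n\ell^{-8}$, property (G3) fails with probability at most
$$2|\mathcal M|\,KN(T_1+1)\exp(-cC^2n\ell^{-8}).$$
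This is small enough for large $C$, because $\log|\mathcal M|\le3n\ell^{-8}$.

**(G5).** For fixed $j$, the required event occurs independently at each timestep before $T_1$, with probability at least $\bar\Phi(2r+1)(1-N\bar\Phi(2r))=N^{-4-o(1)}$. There are $(1-o(1))N^6$ timesteps available. A union bound over $j$ completes the proof. ∎
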